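\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\F{\mathcal F}
\def\N{\mathcal N}
\def\D{\mathcal D}
\def\ep{\varepsilon}

\title{The critical growth of the generator in the $L^p$ theory of backward stochastic differential equations driven by a marked point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study BSDEs with $L^p$ data, $p>1$, driven by a marked point process with continuous compensator $A$, when the Lipschitz constant $L(R)$ of the generator in the jump variable grows with the radius $R$. If that variable is measured in $L^p$ over the marks, every unbounded $L$ allows an equation with no solution. If it is measured in $L^r$, $r<p$, and $L$ grows regularly and at most like a power of $\log R$, solvability is governed by an explicit power series $F$. The weight $F(\lambda A)^{p-1}$, when finite, gives existence for every $\lambda>1$. There are equations with no solution beyond the radius of convergence of $F$ and, if $F$ is entire, for every $\lambda<1$. For bounded $A$ the critical growth is $(\log R/\log\log R)^{1-1/p}$, with an explicit constant, and uniqueness in $L^p$ is decided by a series test.
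\end{abstract}

\section{Introduction}

This paper is about the scalar backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
Y_t+\int_t^T\!\int_K Z_s(x)\,\mu(ds,dx)=\xi+\int_t^T f(s,Y_{s-},Z_s(\cdot))\,dA_s,\qquad t\in[0,T].
\end{equation}
Here $\mu$ is a non-explosive marked point process with compensator $\phi_t(dx)\,dA_t$, and $A$ is continuous, possibly unbounded.

For uniformly Lipschitz generators, Confortola and Fuhrman \cite{CF} solved \eqref{bsde} in weighted $L^2$ spaces, and Confortola, Fuhrman and Jacod \cite{CFJ} in weighted $L^1$ spaces. Confortola \cite{C} treated every $p>1$. She assumes that $f$ is uniformly Lipschitz in $Z$ for the norm of $L^p(\phi_t)$ and that the data are $p$-integrable with a weight $e^{\beta A}$, and she approximates the solution by stopping the point process at its $k$-th jump. We ask how far the uniform Lipschitz condition can be relaxed while the data remain only $p$-integrable.

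The usual relaxation allows Lipschitz constants of order $\sqrt{\log R}$ on balls of radius $R$. It was introduced for Brownian equations by Bahlali \cite{B}. Bahlali, Essaky and Hassani \cite{BEH} use this same modulus for every $p>1$, together with a one-sided growth condition. For L\'evy noise it appears in Bahlali, Eddahbi and Essaky \cite{BEE}. Abdelhadi and Khelfallah \cite{AK} study locally Lipschitz equations driven by a jump Markov process, and Bouhadjar, Khelfallah and Eddahbi \cite{BKE} study logarithmic growth with Poisson jumps. Much faster growth is possible under exponential moments, see Gu, Lin and Xu \cite{GLX}. In the Brownian case, growth and integrability have been matched by Fan, Hu and Tang \cite{FHT}. We know of no earlier determination of the admissible growth for point processes and $L^p$ data. It turns out to depend on $p$ and on the norm used over the marks.

Let $L(R)$ be the Lipschitz constant of $f$ in $Z$ on the ball of radius $R$, for the norm of $L^r(\phi_t)$, and let $q=p/(p-1)$. Our first result is negative. For $r=p$, the norm of \cite{C}, and any unbounded $L$, there is an equation with Poisson noise and $\xi\in L^p$ which has no solution (Theorem \ref{t:rp}).

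Our main result concerns $r<p$. We assume that $L$ is unbounded, that $L(R)/(\log R)^b$ is nonincreasing for some $b$, and that the Lipschitz constant in $Y$ is $o(L^q)$. Put
\begin{equation}\label{def}
R_0=e,\quad m_n=L(R_n)^q,\quad R_{n+1}=m_n^{1/p}R_n,\qquad
F(a)=\sum_{n\ge0}m_0\cdots m_{n-1}\frac{a^n}{n!},
\end{equation}
and let $a^*$ be the radius of convergence of $F$. Then \eqref{bsde} has a solution as soon as, for some $\lambda>1$, we have $\lambda A_T<a^*$ and
\[
\E\Big[F(\lambda A_T)^{p-1}|\xi|^p+\int_0^TF(\lambda A_t)^{p-1}|f(t,0,0)|^p\,dA_t\Big]<\infty .
\]
The solution is unique in a weighted Orlicz class (Theorem \ref{t:ex}), and the scheme of \cite{C} converges to it (Proposition \ref{p:scheme}). Theorem \ref{t:no} shows that both the horizon and the weight are sharp. It gives a counterexample for every Poisson process with $A_T>a^*$ and, when $a^*=\infty$, a counterexample for every $\lambda<1$. These equations have a convex nondecreasing generator $g(z)$, and they have no solution at all, integrable or not. For instance, if $L(R)^q\sim c\log R/\log\log R$, the critical horizon is $a^*=p/c$.

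Finally, for $r<p$ and bounded $A_T$, we show that $L^p$ is a uniqueness class for all such generators if and only if $\sum 1/m_n=\infty$ (Theorems \ref{t:un} and \ref{t:nu}). Thus, for bounded $A_T$, the modulus $(\log R)^\alpha$ guarantees existence exactly when $\alpha<1-1/p$, and uniqueness in $L^p$ exactly when $\alpha\le1-1/p$. In particular $\sqrt{\log R}$ guarantees neither for $p<2$, and is more restrictive than necessary for $p>2$. Sharpness always refers to the whole class of equations with a given $L$. We do not decide the boundary cases $A_T=a^*$ and $\lambda=1$.

We use a test function, as is done for Brownian equations in \cite{FHT}, but ours is built from the series $F$. The uniqueness proof borrows Yudovich's device of varying the Lebesgue exponent \cite{Y}. The counterexamples exploit the observation of \cite{CFJ} that the paths with no further jump constrain every solution.

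Section 2 contains the assumptions, Sections 3 and 4 the positive results, Section 5 the counterexamples, and Section 6 the explicit thresholds.

\section{The setting}

Fix $T<\infty$ and a Lusin space $K$. Let $(S_n,X_n)_{n\ge1}$ be a non-explosive marked point process on $(0,T]\times K$, with random measure $\mu$, counting process $N$ and completed natural filtration $(\F_t)$. The compensator of $\mu$ is $\nu(dt,dx)=\phi_t(dx)\,dA_t$, where each $\phi_t$ is a probability. We always assume that $A$ is continuous. Recall that a predictable set is negligible for $\P(d\omega)\mu(dt,dx)$ if and only if it is negligible for $\P(d\omega)\nu(dt,dx)$.

Let $1<p<\infty$, $q=p/(p-1)$ and $1\le r\le p$. We write $\|\zeta\|_r$ for the norm in $L^r(\phi_t)$.

\begin{hypothesis}\label{h:L}
The function $L:[0,\infty)\to[2,\infty)$ is nondecreasing and unbounded, and for some $b>0$ the ratio $L(R)/(\log R)^b$ is nonincreasing on $[e,\infty)$. The function $L':[0,\infty)\to[0,\infty)$ is nondecreasing and $L'(R)=o(L(R)^q)$ as $R\to\infty$.
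\end{hypothesis}

As in \cite{C}, the prime in $L'$ is only a label.

\begin{hypothesis}\label{h:f}
The real number $f(\omega,t,y,\zeta)$ is defined for $y\in\R$ and $\|\zeta\|_r<\infty$. For each $y$ and each predictable $Z$, the process $f(t,y,Z_t)$ is predictable on the set where it is defined. If $|y|+\|\zeta\|_r\le R$ and $|y'|+\|\zeta'\|_r\le R$, then
\[
|f(t,y,\zeta)-f(t,y',\zeta')|\le L'(R)\,|y-y'|+L(R)\,\|\zeta-\zeta'\|_r .
\]
\end{hypothesis}

Both hypotheses are in force throughout, and $\xi$ is always $\F_T$-measurable. We put $f_0(t)=f(t,0,0)$. A generator which depends on the mark and is integrated against $\nu$, as in \cite{C}, takes the form \eqref{bsde} after integration against $\phi_t$.

\begin{definition}
A \emph{solution} is a pair $(Y,Z)$, with $Y$ adapted c\`adl\`ag and $Z$ predictable, such that almost surely $\|Z_t\|_r<\infty$ for $dA$-almost all $t$, $\int_0^T(\|Z_t\|_1+|f(t,Y_{t-},Z_t)|)\,dA_t<\infty$, and \eqref{bsde} holds for all $t$. It is \emph{in $L^p$} if $\E\int_0^T(|Y_t|^p+\|Z_t\|_p^p)\,dA_t<\infty$.
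\end{definition}

From \cite[Theorem 3.5]{C} we use the following fact. Suppose that the generator is uniformly Lipschitz for the norm $|y|+\|\zeta\|_p$, that $\beta$ is large enough in terms of $p$ and the Lipschitz constant, and that $\E[e^{\beta A_T}|\xi|^p+\int_0^Te^{\beta A}|f_0|^p\,dA]<\infty$. Then there is a solution with $\E\int_0^Te^{\beta A}(|Y|^p+\|Z\|_p^p)\,dA<\infty$.

\section{The backward equation}

In this section and the next one, $r<p$.

\subsection{The weight}

With the notation \eqref{def}, put $P_n=m_0\cdots m_{n-1}$, $P_0=1$ and $a_n=(n!/P_n)^{1/n}$. Then $R_n=eP_n^{1/p}\uparrow\infty$, $m_n\uparrow\infty$ and $a^*=\liminf a_n$. We set $F=\infty$ on $[a^*,\infty)$.

\begin{lem}\label{l:m}
\begin{enumerate}
\item[(i)] There is $D\ge1$ such that $m_{n+1}/m_n\le\big(\frac{n+2}{n+1}\big)^D$ for $n\ge0$. For $n\ge1$ we have $e^{-D}m_n\le P_n^{1/n}\le m_n$ and $a_nm_n\le e^Dn$.
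\item[(ii)] If $a^*>0$, then $L(R)^q=O(\log R)$. Moreover $F(a+a')\ge F(a)F(a')$ and $F(\kappa a)\ge F(a)^\kappa$ for $a,a'\ge0$, $\kappa\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $x_n=\log R_n$ and $d_n=x_{n+1}-x_n=p^{-1}\log m_n\to\infty$. By Hypothesis \ref{h:L},
\[
\log(m_{n+1}/m_n)\le qb\log(x_{n+1}/x_n)\le qb\,d_n/x_n .
\]
So $d_{n+1}\le d_n(1+c/x_n)$ with $c=qb/p$, and
\[
\frac{x_{n+1}}{d_{n+1}}\ge\Big(\frac{x_n}{d_n}+1\Big)\Big(1-\frac c{x_n}\Big)=\frac{x_n}{d_n}+1-o(1).
\]
Hence $d_n/x_n=O(1/n)$, which gives $D$. Consequently $P_n\ge m_n^n\big(n!/(n+1)^n\big)^D\ge m_n^ne^{-Dn}$, and the other bounds follow.

(ii) By (i), $m_n=O(n)$. For $R_n\le R\le R_{n+1}$ we get $L(R)^q\le m_{n+1}=O(\log R_n)$. Since $(m_n)$ is nondecreasing, $P_{j+k}\ge P_jP_k$ and $P_{n+1}^2\le P_nP_{n+2}$. The first inequality gives $F(a+a')\ge F(a)F(a')$. The second gives $(F')^2\le FF''$ by the Cauchy--Schwarz inequality, so $\log F$ is convex, and it vanishes at $0$.
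\end{proof}

\subsection{A priori estimates}

Suppose $a^*>0$, fix $\lambda>1$, and put
\[
J=[0,a^*/\lambda),\qquad W(a)=F(\lambda a)^{p-1},\qquad \kappa=\lambda^{1/4}.
\]
Extend $R_n$ and $m_n$ to functions $R(v)$ and $m(v)$ of $v\ge0$ by interpolating their logarithms linearly. Then $R(v+1)^p=m(v)R(v)^p$, and $0\le(\log m)'(v)\le 2D/(v+1)$ for non-integer $v$.

\begin{lem}\label{l:G}
There are $c>0$ and a continuous function $G$ on $J\times[0,\infty)$, with $\partial_aG$ continuous, such that
\[
1\le F(\lambda a)G(a,v)\le e^{c(v+1)},\qquad -\partial_aG(a,v)\ge\kappa\,m(v)\,G(a,v+1),
\]
and $0\le\partial_v\log G(a,v)\le c$ for non-integer $v$.
\end{lem}

\begin{proof}
Let $\pi$ be the probability on $(0,\infty)$ with $\pi((a,\infty))=1/F(\lambda a)$ for all $a\ge0$. Set
\[
I_k(a)=\int_{(a,\infty)}\frac{(\tau-a)^k}{k!}\,\pi(d\tau),\quad Q_k(v)=\prod_{i=0}^{k-1}m(v+i),\quad G(a,v)=\sum_{k\ge0}\kappa^kQ_k(v)I_k(a).
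\]
We have $Q_k(v)\le P_k\binom{v+k}{k}^{2D}$. Using $\binom{v+k}{k}t^k\le(1-t)^{-v-1}$ with $t^{2D}=1/\kappa$, we obtain $Q_k(v)\le C^{v+1}\kappa^kP_k$. By Lemma \ref{l:m}(ii),
\[
\pi((a+u,\infty))\le I_0(a)/F(\lambda u)\le I_0(a)\,F(\kappa^3u)^{-\kappa},\qquad u\ge0.
\]
So for $x\ge1$ the set of $\tau>a$ with $F(\kappa^3(\tau-a))>x$ has $\pi$-measure at most $I_0(a)x^{-\kappa}$. Therefore, for some $c_0>0$,
\begin{equation}\label{Gsum}
\sum_k\kappa^{2k}Q_k(v)I_k(a)\le C^{v+1}\int_{(a,\infty)}F(\kappa^3(\tau-a))\,\pi(d\tau)\le e^{c_0(v+1)}I_0(a).
\end{equation}
Together with $G\ge I_0$ this proves the first claim, and it justifies termwise differentiation. The second claim follows from $I_0'\le0$, $I_{k+1}'=-I_k$ and $Q_{k+1}(v)=m(v)Q_k(v+1)$.

Let $\bar k$ be the mean of $k$ under the probability weights $\kappa^kQ_kI_k/G$. Since $0\le\partial_v\log Q_k\le2Dk/(v+1)$, we have $0\le\partial_v\log G\le2D\bar k/(v+1)$. Jensen's inequality and \eqref{Gsum} give $\kappa^{\bar k}\le e^{c_0(v+1)}$, which proves the last claim.
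\end{proof}

We can now build the test function. Its argument $a$ is omitted when it is fixed.

\begin{lem}\label{l:Phi}
There are $\ep\in(0,1/2)$ and a continuous function $\Phi(a,y)$ on $J\times[0,\infty)$, with $\partial_a\Phi$ continuous, depending only on $p,r,L,L',\lambda$, with the following properties. Here $\delta=3^{-p}\ep/4$, $\phi$ is any probability on $K$, and $0\le w\in L^r(\phi)$.
\begin{enumerate}
\item[(i)] For each $s\in(1,p)$ there is $c_s>0$ with $c_sW(a)\min(y^p,y^s)\le\Phi(a,y)\le W(a)y^p$.
\item[(ii)] $\gamma\Phi(y)\le\Phi(\gamma y)\le\gamma^p\Phi(y)$ for $\gamma\ge1$.
\item[(iii)] $\Phi(\|w\|_r)\le2\int\Phi(w)\,d\phi$.
\item[(iv)] For all $y>0$ and $\rho\ge0$,
\begin{multline*}
p\frac{\Phi(y)}y\Big[(L'(\rho)+L(\rho))\,y+L(\rho)\|w\|_r\Big]+(p+2)\Phi(y)\\
\le\partial_a\Phi(y)+(1-\ep)\int\Phi(w)\,d\phi+\delta\,\Phi(\rho).
\end{multline*}
\end{enumerate}
\end{lem}

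\begin{proof}
Choose $\ep$ so that $\theta=1-2\ep$ satisfies $\theta^{-1/(p-1)}<\kappa$. Let $0<\eta<\min(\ep,(p-r)/3)$, to be fixed at the end, and let $j$ be an integer, large in terms of $\eta$. Define
\[
v(y)=\min\{v\ge j:R(v)\ge y\},\qquad \Phi(a,y)=y^p\,G(a,v(y))^{1-p}.
\]
Since $v(y)=o(\log y)$ at infinity, Lemma \ref{l:G} gives (i).

The slope of $v(y)$ as a function of $\log y$ is at most $p/\log m_j$. So for large $j$ the slope of $\log\Phi$ as a function of $\log y$ lies in $[p-\eta,p]$. This gives (ii), and also
\begin{equation}\label{psi}
\Phi(\gamma y)\ge\psi(\gamma)\Phi(y)\quad(\gamma\ge0),\qquad\text{where }\psi(\gamma)=\min(\gamma^p,\gamma^{p-\eta}).
\end{equation}
Both powers are convex functions of $\gamma^r$, and their tangents at $1$ show that $\psi(\gamma)\ge1-\frac pr+\frac{p-\eta}r\gamma^r$. Taking $\gamma=w/\|w\|_r$ and integrating, we find
\begin{equation}\label{jensen}
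\int\Phi(w)\,d\phi\ge(1-\eta)\,\Phi(\|w\|_r).
\end{equation}
This proves (iii).

To prove (iv), put $v=v(y)$, $m=m(v)$, $y^*=m^{1/p}y$ and $u=G(a,v+1)/G(a,v)\in[1,e^c]$. Since $y^*\le R(v+1)$, Lemma \ref{l:G} gives
\begin{equation}\label{star}
\Phi(y^*)\ge m\,u^{1-p}\,\Phi(y),\qquad \partial_a\Phi(y)\ge(p-1)\kappa\,m\,u\,\Phi(y).
\end{equation}
Write $\|w\|_r=\gamma y^*$, $\rho=\sigma y^*$, $\hat\sigma=\sigma\vee1$ and $n=\lfloor v\rfloor$. Then $\rho\le\hat\sigma R_{n+2}$, and Hypothesis \ref{h:L} gives $L(\hat\sigma R_{n+2})\le m_{n+2}^{1/q}\,\hat\sigma^{b/\log R_j}$. Recall that $m_{n+2}/m_n\to1$ and $L'+L=o(L^q)$. Hence for large $j$, uniformly in $y$ and $\rho$,
\[
L(\rho)\le(1+\eta)\,m^{1/q}\hat\sigma^\eta,\qquad p\,(L'(\rho)+L(\rho))+p+2\le\eta\,m\,\hat\sigma^\eta .
\]
Divide (iv) by $m\Phi(y)$. By \eqref{psi}--\eqref{star} it suffices to show that
\begin{equation}\label{scalar}
\hat\sigma^\eta\big[(1+\eta)p\gamma+\eta\big]\le(p-1)\kappa u+u^{1-p}\big[\theta\psi(\gamma)+\delta\psi(\sigma)\big]
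\end{equation}
for all $\gamma,\sigma\ge0$ and $u\in[1,e^c]$. This inequality does not involve $j$.

If $B=\gamma\vee\sigma\ge1$, its left side is at most a constant times $B^{1+\eta}$, and its right side is at least a positive constant times $B^{p-\eta}$. As $\eta<(p-1)/3$, it holds for $B\ge B_0$, with $B_0$ independent of $\eta$. On the compact set where $B\le B_0$ and $u\in[1,e^c]$, it is strict for $\eta=0$, by Young's inequality
\[
p\gamma\le(p-1)\theta^{-1/(p-1)}u+\theta u^{1-p}\gamma^p .
\]
By uniform continuity, \eqref{scalar} holds for all small $\eta$.
\end{proof}

Assume now that $A_T\in J$ almost surely, and define
\begin{align*}
\N(Y,Z)&=\E\int_0^T\!\int_K\Big[\Phi(A_t,|Y_{t-}|)+\Phi(A_t,|Y_{t-}+Z_t(x)|)\Big]\nu(dt,dx),\\
\D(\xi,h)&=\E\Big[W(A_T)|\xi|^p+\int_0^TW(A_t)|h_t|^p\,dA_t\Big].
\end{align*}
By (ii), the pairs with $\N<\infty$ form a vector space. By (i), it contains all pairs which are in $L^p$ with the weight $W(A)$. Since $|y|+\|\zeta\|_r\le3\max(|y|,\|y+\zeta\|_r)$, properties (ii) and (iii) give
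\begin{equation}\label{close}
\delta\,\E\int_0^T\Phi(A_t,|Y_t|+\|Z_t\|_r)\,dA_t\le\frac\ep2\,\N(Y,Z).
\end{equation}

\begin{lem}\label{l:ap}
Let $U$ be adapted and $V$ predictable, with $dU_t=-k_t\,dA_t+\int_KV_t(x)\mu(dt,dx)$ and $\N(U,V)<\infty$. Suppose that $|k|\le h+L'(\rho)|U|+L(\rho)\|V\|_r$ for nonnegative progressive processes $h,\rho$. Then
\[
\Phi(0,|U_0|)+\ep\,\N(U,V)\le p\,\D(U_T,h)+\delta\,\E\int_0^T\Phi(A_t,\rho_t)\,dA_t .
\]
\end{lem}

\begin{proof}
We may assume that the right side is finite. Put $y=|U_{t-}|$ and $w=|U_{t-}+V_t|$. By Lemma \ref{l:Phi}(ii), $\Phi$ is locally Lipschitz in $y$, with slope at most $p\Phi/y$. This bound is continuous when given the value $0$ at $y=0$. So between jumps the density of $d\Phi(A_t,|U_t|)$ with respect to $dA_t$ is at least $\partial_a\Phi(y)-p|k|\Phi(y)/y$.

We have $\|V\|_r\le y+\|w\|_r$. Also $h\Phi(y)/y\le\Phi(y)+\Phi(h)$, because $\Phi(y)/y$ is nondecreasing. By Lemma \ref{l:Phi}(iv) the density is therefore at least
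\[
2\Phi(y)-(1-\ep)\int\Phi(w)\,d\phi_t-\delta\Phi(\rho)-p\Phi(h).
\]
The jumps contribute $\iint[\Phi(w)-\Phi(y)]\,d\mu$. This variable is integrable, and its expectation is unchanged if $\mu$ is replaced by $\nu$. Add the two contributions, take expectations, and use $\Phi\le Wy^p$.
\end{proof}

\subsection{Existence and uniqueness}

\begin{theorem}\label{t:ex}
Assume Hypotheses \ref{h:L} and \ref{h:f} with $r<p$. Let $\lambda>1$, $\lambda A_T<a^*$ almost surely, and $\D(\xi,f_0)\le M<\infty$. Then \eqref{bsde} has exactly one solution with $\N(Y,Z)<\infty$.

Let $(Y',Z')$ be the corresponding solution for a terminal value $\xi'$ and a generator $f-f_0+f_0'$, where $f_0'$ is predictable and $\D(\xi',f_0')\le M$. If $d=\D(\xi-\xi',f_0-f_0')^{1/p}>0$, then
\begin{equation}\label{stab}
|Y_0-Y_0'|\le Cd,\qquad \N\Big(\frac{Y-Y'}d,\frac{Z-Z'}d\Big)\le C,
\end{equation}
where $C$ depends only on $M,p,r,L,L',\lambda$.
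\end{theorem}

In particular, if $A_T\le\tau$ for a constant $\tau<a^*$, unweighted $L^p$ data suffice.

\begin{proof}
\emph{Step 1: stability and uniqueness.} For a solution with $\N<\infty$, apply Lemma \ref{l:ap} with $h=|f_0|$ and $\rho=|Y|+\|Z\|_r$. By \eqref{close}, $\N(Y,Z)\le2pM/\ep$.

Let $(\bar Y,\bar Z)$ be the difference of two such solutions, and let $\gamma>0$. Apply the lemma to $\gamma(\bar Y,\bar Z)$, with $h=\gamma|f_0-f_0'|$ and $\rho=\max(|Y|+\|Z\|_r,|Y'|+\|Z'\|_r)$. Since $\rho$ does not depend on $\gamma$, \eqref{close} yields
\[
\Phi(0,\gamma|\bar Y_0|)+\ep\,\N(\gamma\bar Y,\gamma\bar Z)\le p\gamma^pd^p+2pM .
\]
The choice $\gamma=1/d$ gives \eqref{stab}. If $d=0$, let $\gamma\to\infty$. Then $\bar Y$ and $\bar Z$ vanish almost everywhere, and the equation shows that $Y$ and $Y'$ are indistinguishable.

\emph{Step 2: bounded data.} Suppose that $|\xi|,|f_0|\le k$, and that for some positive $\bar a\in J$ we have $\xi=0$ on $\{A_T\ge\bar a\}$ and $f_0=0$ on $\{A\ge\bar a\}$. By Lemma \ref{l:m}(ii), $|f-f_0|\le C_0\rho\log(e+\rho)$, where $\rho=|y|+\|\zeta\|_r$. The equation
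\[
-u'=k+3C_0u\log(e+3u),\qquad u(\bar a-)=k,
\]
has a bounded solution on $[0,\bar a)$. Put $u=0$ on $[\bar a,\infty)$.

Let $\tilde f$ be $f$ composed with the radial retraction onto the ball $|y|+\|\zeta\|_r\le3u(A_t)$, and let $\tilde f=0$ when $\|\zeta\|_r=\infty$. This generator is uniformly Lipschitz. The result of \cite{C} quoted in Section 2 provides a solution $(Y,Z)$ for $(\xi,\tilde f)$, with some $\beta>p$.

We have $|\tilde f|\le-u'(A)$ on $\{A<\bar a\}$ and $\tilde f=0$ elsewhere. So $V=(|Y|-u(A))^+$ is nondecreasing between the jumps of $N$, and $dV\ge-V_-\,dN$. As $V_T=0$,
\[
0\le e^{A_t}V_t\le\int_t^Te^{A_s}V_{s-}\,(dN_s-dA_s).
\]
The right side has mean zero, because $\E\int e^A|Y|\,dA<\infty$ by H\"older's inequality. Thus $|Y|\le u(A)$. It follows that $|Y_-+Z|\le u(A)$ almost everywhere for $\mu$, hence for $\nu$. The retraction is therefore inactive, and $(Y,Z)$ solves \eqref{bsde}. It is bounded and vanishes almost everywhere on $\{A\ge\bar a\}$, so $\N(Y,Z)<\infty$.

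\emph{Step 3: general data.} By dominated convergence, $(\xi,f_0)$ is the limit for $\D$ of truncations as in Step 2. Let $(Y^k,Z^k)$ be the corresponding solutions. By \eqref{stab} and Lemma \ref{l:Phi}(ii), we can pass to a subsequence with $\N(Y^{k+1}-Y^k,Z^{k+1}-Z^k)\le4^{-k}$.

Fix $s\in(r,p)$ and put $\Delta_k=|Y_-^{k+1}-Y_-^k|+|Z^{k+1}-Z^k|$. By Lemma \ref{l:Phi}(i),
\[
\sum_k2^k\iint\min(\Delta_k^p,\Delta_k^s)\,d(\mu+\nu)<\infty\qquad\text{a.s.}
\]
Each measure $\mu+\nu$ is finite. So, on almost every path, $(Y^k_-,Z^k)$ converges almost everywhere and in $L^s(\mu+\nu)$, and the limit has a predictable version. Since $L$ and $L'$ grow at most logarithmically, H\"older's inequality shows that the generator terms converge in $L^1(dA)$. Hence $Y^k$ converges uniformly, and the limit solves \eqref{bsde}. Fatou's lemma gives $\N(Y,Z)<\infty$.
\end{proof}

Uniqueness in $L^p$ needs less than $a^*>0$.

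\begin{theorem}\label{t:un}
Assume Hypotheses \ref{h:L} and \ref{h:f} with $r<p$. If $A_T\le\tau$ for a constant $\tau$, and $\sum_n1/m_n=\infty$, then \eqref{bsde} has at most one solution in $L^p$.
\end{theorem}

\begin{proof}
For two such solutions define $\bar Y,\bar Z,\rho$ as in Step 1, and let $\bar f$ be the difference of the generator terms. Then $\E\int\rho^p\,dA<\infty$. Let $n$ be large, $\eta=1/\log m_n$ and $s=s_n=p-\eta>r$. The constants below do not depend on $n$. We have
\[
|\bar f|\le L'(R_n)|\bar Y|+L(R_n)\|\bar Z\|_s+h,\qquad h=2\rho\,(L'(\rho)+L(\rho))\,1_{\{\rho>R_n\}} .
\]
With $B=bpq$,
\[
h^s\le C\rho^{p-\eta}(\log\rho)^B1_{\{\rho>R_n\}}\le C'\eta^{-B}R_n^{-\eta/2}\rho^p .
\]
Lemma \ref{l:m}(i) gives $1/\eta=O(\log n)$ and $\eta\log R_n\sim n/p$. So there is $c>0$ with $(\E\int h^s\,dA)^{1/s}\le e^{-2cn}$ for large $n$.

Next, $L(R_n)^{s/(s-1)}=m_n^{1+O(\eta)}\le Cm_n$. Young's inequality therefore gives
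\[
s|\bar Y|^{s-1}|\bar f|\le\|\bar Y+\bar Z\|_s^s-|\bar Y|^s+Cm_n|\bar Y|^s+h^s .
\]
Let $T_a=\inf\{t:A_t\ge a\}\wedge T$, so that $\bar Y_{T_\tau}=0$. For $a\le a'\le\tau$, apply the change of variables formula to $|\bar Y|^s$ on $[T_a,T_{a'}]$. The compensated jumps cancel the first two terms on the right above, and
\[
\E|\bar Y_{T_a}|^s\le\E|\bar Y_{T_{a'}}|^s+\E\int_0^Th^s\,dA+Cm_n\int_a^{a'}\E|\bar Y_{T_u}|^s\,du .
\]
The last integral equals $\E\int_{T_a}^{T_{a'}}|\bar Y|^s\,dA<\infty$. By Gronwall's lemma,
\[
\|\bar Y_{T_a}\|_{L^s(\P)}\le e^{Cm_n(a'-a)}\big(\|\bar Y_{T_{a'}}\|_{L^s(\P)}+e^{-2cn}\big).
\]

Call $a$ \emph{$n$-good} if $\|\bar Y_{T_u}\|_{L^{s_n}(\P)}\le e^{-cn}$ for all $u\in[a,\tau]$. The point $\tau$ is $n$-good for every large $n$. Since $s_n\le s_{2n}$, the last estimate shows that if $a'$ is $2n$-good and $n$ is large, then $(a'-cn/(2Cm_n))^+$ is $n$-good. By Cauchy's condensation test, $\sum_k2^k/m_{2^k}=\infty$. Descending from a sufficiently high power of $2$, we find that $0$ is $2^k$-good for every large $k$. Thus $\bar Y_{T_u}=0$ a.s.\ for each $u$.

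It follows that $\bar Y_-=0$ almost everywhere for $dA$, hence for $dN$. Between jumps $\bar Y$ is a continuous function of $A$, so it is constant there. It vanishes just before each jump and at $T$, and therefore identically.
\end{proof}

\section{The approximation scheme}

Under the assumptions of Theorem \ref{t:ex}, stop the point process at $S_k$ and use the terminal value $\xi1_{\{T<S_k\}}$, as in \cite[Section 4]{C}. The theorem, applied to the stopped process, gives a solution $(Y^k,Z^k)$. We have $Y^k=0$ after $S_k$, and we take $Z^k=0$ there.

\begin{proposition}\label{p:scheme}
Under the assumptions of Theorem \ref{t:ex}, let
\[
d_k^p=\E\Big[W(A_T)|\xi|^p1_{\{S_k\le T\}}+\int_{S_k\wedge T}^TW(A_t)|f_0(t)|^p\,dA_t\Big].
\]
Then $d_k\to0$, and $|Y_0-Y_0^k|+\N(Y-Y^k,Z-Z^k)\le Cd_k$ with $C$ independent of $k$.
\end{proposition}

\begin{proof}
The pair $(Y^k,Z^k)$ has $\N<\infty$. It solves the equation driven by $\mu$ with terminal value $\xi1_{\{T<S_k\}}$ and generator $f-f_01_{\{t>S_k\}}$. The estimate follows from \eqref{stab}, Lemma \ref{l:Phi}(ii) and $d_k^p\le M$, or from uniqueness if $d_k=0$. Finally $d_k\to0$ because $\mu$ does not explode.
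\end{proof}

\section{Counterexamples}

All the examples use the function
\[
g(z)=\int_0^{z^+}L(u)\,du .
\]
It is nonnegative, convex and nondecreasing, with Lipschitz constant $L(R)$ on $[-R,R]$. Up to sign, it is the Hamiltonian of an intensity control problem as in \cite[Section 5]{C}, but with unbounded intensities and running cost.

\subsection{A lower bound for all solutions}

\begin{lem}\label{l:low}
Let $\mu$ be a time-homogeneous Poisson random measure. Suppose that $f(t,y,\zeta)\ge g(\int\zeta\,d\phi)$ and $\xi\ge0$, and let $(Y,Z)$ be any solution. Then $Y\ge0$. Suppose also that $\xi\ge M\ge0$ on $\{N_{t_1}=N_T=n\}$, where $0<t_1\le T$, and put $\tau=A_{t_1}$.
\begin{enumerate}
\item[(i)] Let $\rho_k\ge0$ and $0<\gamma_k\le L(\rho_k)$ for $k<n$. Let $H_k$ be the probability that a sum of independent exponential variables with rates $\gamma_0,\dots,\gamma_{k-1}$ is at most $\tau$. Then
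\[
Y_0\ge MH_n-\sum_{k=1}^n\rho_{k-1}H_k .
\]
\item[(ii)] For all $B,\eta>0$ there is $n_0=n_0(B,\eta,L,p)$ such that, if $n\ge n_0$ and $\tau m_n\le Bn$,
\[
Y_0\ge e^{-\eta n}\,M\,P_n^{1/q}\,\frac{\tau^n}{n!}-e^{\eta n}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Since $f\ge0$, $Y$ is nonincreasing between jumps. Let $S\le T$ be a stopping time. Given $\F_S$, there is no jump in $(S,T]$ with positive probability, and then $Y_S\ge\xi$. As $Y_S$ is $\F_S$-measurable, we conclude that $Y\ge0$, and that $Y_{S_n}\ge M$ on $\{S_n\le t_1\}$.

(i) Let $\Q\sim\P$ be the probability under which the compensator is $\gamma_{N_{t-}}\nu(dt,dx)$ up to $S_n$, and $\nu$ afterwards. We have $g(z)\ge\gamma_k(z-\rho_k)$ for all $z$. Hence $Y-\int\gamma_{N_-}\rho_{N_-}\,dA$, stopped at $S=S_n\wedge t_1$, is a $\Q$-local supermartingale. It is bounded below, so
\[
M\,\Q(S_n\le t_1)\le\E^\Q Y_S\le Y_0+\E^\Q\int_0^S\rho_{N_{t-}}\,dN_t .
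\]
This is (i), since $\Q(S_k\le t_1)=H_k$.

(ii) Define $\theta\in(0,1)$ by $\theta^b=e^{-\eta/2}$. Take $\rho_k=eP_k^{\theta/p}$ and $\gamma_k=\theta^bm_k^{1/q}$. Since $e\le\rho_k\le R_k$ and $\log\rho_k\ge\theta\log R_k$, Hypothesis \ref{h:L} gives $\gamma_k\le L(\rho_k)$. Integrating the joint density of the exponential variables, we find
\[
H_k\le P_k^{1/q}\frac{\tau^k}{k!},\qquad H_n\ge\exp\big(-\tau m_n^{1/q}-\eta n/2\big)\,P_n^{1/q}\frac{\tau^n}{n!}.
\]
Put $\omega=1/q+\theta/p<1$. As $P_k\le m_n^k$ for $k\le n$, the sum in (i) is at most $\exp(1+\tau m_n^\omega)$. It remains to note that $\tau m_n^{1/q}\le\tau m_n^\omega\le Bn\,m_n^{\omega-1}=o(n)$.
\end{proof}

The same proof applies on $[T/2,T]$, conditionally on $\F_{T/2}$, if the process is conditionally Poisson there.

\subsection{Equations without solutions}

\begin{theorem}\label{t:no}
Let $L$ satisfy Hypothesis \ref{h:L}, let $K$ be a single point, and let $f(t,y,z)=g(z)$.
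\begin{enumerate}
\item[(a)] For every homogeneous Poisson process with $A_T>a^*$, there is $\xi\ge0$ in $L^p$ for which \eqref{bsde} has no solution.
\item[(b)] If $a^*=\infty$ and $0<\lambda<1$, there are a non-explosive point process with continuous compensator and $\xi\ge0$, with $\E[F(\lambda A_T)^{p-1}\xi^p]\le1$, for which \eqref{bsde} has no solution.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\kappa>1$ with $\kappa a^*<A_T$. For infinitely many $n$ we have $\tau_n:=\kappa a_n\le A_T$. For these $n$, define $t_n$ by $A_{t_n}=\tau_n$, and put
\[
\xi=M_n:=\Big(\frac{n!}{n^2\tau_n^n}\Big)^{1/p}\qquad\text{on }\{N_{t_n}=N_T=n\}.
\]
Let $\xi=0$ outside these disjoint events. The $n$-th event has probability at most $\tau_n^n/n!$, so $\E\xi^p\le\sum n^{-2}$. We have $\tau_nm_n\le\kappa e^Dn$ by Lemma \ref{l:m}, and $P_n\tau_n^n/n!=\kappa^n$. By Lemma \ref{l:low}(ii), any solution satisfies
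\[
Y_0\ge e^{-\eta n}n^{-2/p}\kappa^{n/q}-e^{\eta n}
\]
for infinitely many $n$. This is impossible if $2\eta<q^{-1}\log\kappa$.

(b) Fix $\lambda_1\in(\lambda,1)$. For $\tau>0$, let $n=n(\tau)$ maximize $P_k(\lambda_1\tau)^k/k!$ over $k$. Comparison with the next term gives $\lambda_1\tau m_n\le n+1$. In particular $n\to\infty$ as $\tau\to\infty$. For large $\tau$, comparison with a geometric series gives
\[
F(\lambda(1+\tau))\le C\lambda_1^nP_n\tau^n/n! .
\]
Define $M$ by $M^pF(\lambda(1+\tau))^{p-1}\tau^n/n!=1$. Then $MP_n^{1/q}\tau^n/n!\ge(C\lambda_1^n)^{-1/q}$. So, for small fixed $\eta$, the lower bound of Lemma \ref{l:low}(ii) tends to infinity with $\tau$. For each $i\ge0$, choose such a triple $(\tau_i,n_i,M_i)$ for which this bound is valid and at least $i!$.

Let $N$ be Poisson with rate $2/T$ on $[0,T/2]$. On $\{N_{T/2}=i\}$, let it continue as a Poisson process with rate $2\tau_i/T$, and put $\xi=M_i1_{\{N_T-N_{T/2}=n_i\}}$. On this event $A_T=1+\tau_i$, so the moment condition holds by the choice of $M_i$.

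Any solution satisfies $Y_{T/2}\ge(N_{T/2})!$, whence $\E Y_{T/2}=\infty$. But on $[0,T/2]$ the process $Y$ is nonnegative by Lemma \ref{l:low}, and it is a local supermartingale because $g(z)\ge z$. This gives $\E Y_{T/2}\le Y_0<\infty$, a contradiction.
\end{proof}

The next result shows that Theorem \ref{t:ex} fails for $r=p$. It also shows that for $r<p$ the solution need not belong to $L^p$.

\begin{theorem}\label{t:rp}
Let $L\ge2$ be any unbounded nondecreasing function, and let $\tau>0$. There are a Poisson random measure with countably many marks and $A_T=\tau$, and $\xi\ge0$ in $L^p$, with the following property. For $1\le r\le p$ and $f(t,y,\zeta)=g(\|\zeta\|_r)$, every solution has $\|Z_t\|_p=\infty$ on a set of positive $dA\,d\P$ measure. In particular, for $r=p$ there is no solution.
\end{theorem}

\begin{proof}
We use Lemma \ref{l:low}(i), which needs no regularity of $L$. For each $n\ge1$, choose $\gamma$ so that a sum of $n$ independent exponential variables of rate $\gamma$ is at most $\tau/2$ with probability at least $1/2$. Then choose $\rho$ with $L(\rho)\ge\gamma$, and $M_n\ge\max(4n\rho,2^n)$.

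Let $K=\{1,2,\dots\}$, $A_t=\tau t/T$ and $\phi(\{n\})=cM_n^{-p}$, where $c$ normalizes $\phi$. Put $\xi=M_n$ on $\{N_{T/2}=1,\ X_1=n,\ N_T=n+1\}$, and $\xi=0$ outside these events. Then $\E\xi^p\le c\sum_n(\tau/2)^n/n!<\infty$.

By the lemma, any solution satisfies $Y_{T/2}\ge M_n/2-n\rho\ge M_n/4$ on $\{N_{T/2}=1,X_1=n\}$. Since $Y$ is nonincreasing between jumps, the argument at the start of the proof of the lemma gives $Y_{S_1}\ge M_{X_1}/4$ on $\{S_1\le T/2\}$. Also $Y_{S_1-}\le Y_0$. Hence $Z_t(n)\ge M_n/4-Y_0$ on $\{t\le S_1\wedge T/2\}$, almost everywhere for $\mu$ and so for $\nu$. Finally $\sum_n\phi(\{n\})M_n^p=\infty$.
\end{proof}

\subsection{An equation with two solutions in $L^p$}

\begin{theorem}\label{t:nu}
Let $L$ satisfy Hypothesis \ref{h:L}, with $\sum_n1/m_n<\infty$, and let $N$ be a standard Poisson process on $[0,T]$. There is a generator satisfying Hypothesis \ref{h:f}, with $L'=L$ and $f_0=0$, for which \eqref{bsde} with $\xi=0$ has a nonzero solution in $L^p$.
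\end{theorem}

\begin{proof}
Choose $\theta\in(0,1)$ with $2\theta^{p-1}<1$, and put $y_k=\theta^kR_k$ and $h_k=2/(\theta m_k)$. Since $\log y_k\sim\log R_k$, Hypothesis \ref{h:L} and Lemma \ref{l:m} give
\[
g(y_{k+1})\sim y_{k+1}L(y_{k+1})\sim y_{k+1}m_k^{1/q}=\theta m_ky_k .
\]
So there is $k_0$ such that $\sum_{k\ge k_0}h_k<T$ and, for $k\ge k_0$,
\[
y_k\le y_{k+1},\qquad c_k:=\frac{y_k}{h_k\,g(y_{k+1})}\le1 .
\]
Let $t_{k_0}=0$ and $t_{k+1}=t_k+h_k$. Let $B_k$ be the event that each interval $(t_i,t_{i+1}]$ with $k_0\le i<k$ contains a jump. Define the disjoint predictable sets
\[
\Gamma_k=\{(\omega,t):\ \omega\in B_k,\ t_k<t\le t_{k+1},\ N_{t-}=N_{t_k}\},
\]
and take $f(t,y,z)=\sum_{k\ge k_0}c_k1_{\Gamma_k}(t)\,g(y+z)$.

On $B_k$, for $t_k\le t<t_{k+1}$, put $Y_t=y_k(t_{k+1}-t)/h_k$ if $N_t=N_{t_k}$, and $Y_t=y_{k+1}$ otherwise. Put $Y=0$ everywhere else, and $Z=\sum_k1_{\Gamma_k}(y_{k+1}-Y_-)$. Almost surely only finitely many $B_k$ occur, $Y$ is continuous at each $t_k$, and $Y_T=0$. On $\Gamma_k$ the slope of $Y$ is $-c_kg(y_{k+1})$, so $(Y,Z)$ is a solution, with $Y_0=y_{k_0}>0$. Since $\P(B_k)\le h_{k_0}\cdots h_{k-1}$,
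\[
\E\int_0^T(|Y_t|^p+|Z_t|^p)\,dt\le2\sum_{k\ge k_0}y_{k+1}^p\,h_{k_0}\cdots h_k=C\sum_{k\ge k_0}(2\theta^{p-1})^k<\infty .\qedhere
\]
\end{proof}

\section{Logarithmic moduli}

We conclude by computing the thresholds. Below, ``always'' means for every point process, every $L'$ and every generator allowed in Section 2, and for all data subject to the stated conditions.

\begin{corollary}
Let $r<p$, let $L$ satisfy Hypothesis \ref{h:L}, and let $c,\alpha>0$.
\begin{enumerate}
\item[(a)] Suppose $L(R)^q\sim c\log R/\log\log R$. With $L^p$ data and $A_T\le\tau$, a solution always exists if $\tau<p/c$. This is false if $\tau>p/c$.
\item[(b)] Suppose $L(R)\sim c(\log R)^\alpha$, and consider bounded $A_T$. With $L^p$ data, a solution always exists if and only if $\alpha<1/q$. Uniqueness in $L^p$ always holds if and only if $\alpha\le1/q$.
\item[(c)] Suppose $L(R)\sim c(\log R)^\alpha$ with $\alpha<1/q$, and let $\beta,\chi>0$. For possibly unbounded $A_T$, the condition
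\[
\E\Big[e^{\beta A_T^\chi}|\xi|^p+\int_0^Te^{\beta A_t^\chi}|f_0(t)|^p\,dA_t\Big]<\infty
\]
always yields a solution if and only if $\chi>1/(1-q\alpha)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma \ref{l:m} gives $\log R_n\sim(n/p)\log m_n$ and $\log m_n=O(\log n)$. Hence $\log\log R_n\sim\log n$.

In (a) we get $\log m_n\sim\log n$, and then $m_n\sim cn/p$. So $a^*=p/c$ by the ratio test. In (b), $m_n$ is asymptotic to a positive multiple of $(n\log n)^{q\alpha}$. Thus $a^*=\infty$ if $q\alpha<1$ and $a^*=0$ otherwise, while $\sum1/m_n=\infty$ exactly when $q\alpha\le1$. Claims (a) and (b) now follow from Theorems \ref{t:ex}, \ref{t:un}, \ref{t:no}(a) and \ref{t:nu}.

In (c), put $\chi_0=1/(1-q\alpha)$. Since $\log(n!/P_n)\sim\chi_0^{-1}n\log n$, the entire function $F$ has order $\chi_0$. For $\chi>\chi_0$ we therefore have $F(2a)^{p-1}\le Ce^{\beta a^\chi}$, and Theorem \ref{t:ex} applies.

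Conversely, fix $B>0$ and let $n=\lceil Ba^{\chi_0}\rceil$. Then $m_na/n\to\infty$ as $a\to\infty$, so $F(a)\ge(e^{-D}m_na/n)^n\ge e^n$ for large $a$. As $B$ is arbitrary, $a^{-\chi_0}\log F(a)\to\infty$. For $\chi\le\chi_0$ this gives $e^{\beta a^\chi}\le CF(a/2)^{p-1}$, and Theorem \ref{t:no}(b) provides a counterexample.
\end{proof}

As $\alpha\downarrow0$ the critical exponent in (c) tends to $1$, which corresponds to the weight $e^{\beta A}$ of the Lipschitz theory.

\begin{thebibliography}{99}
\bibitem{AK} K. Abdelhadi and N. Khelfallah. On the solution of locally Lipschitz BSDE associated to jump Markov process. arXiv:1812.09723.
\bibitem{B} K. Bahlali. Backward stochastic differential equations with locally Lipschitz coefficient. \emph{C. R. Acad. Sci. Paris S\'er. I} 333 (2001), 481--486.
\bibitem{BEE} K. Bahlali, M. Eddahbi and E. Essaky. BSDE associated with L\'evy processes and application to PDIE. \emph{J. Appl. Math. Stochastic Anal.} 16 (2003), 1--17.
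\bibitem{BEH} K. Bahlali, E. H. Essaky and M. Hassani. $p$-integrable solutions to multidimensional BSDEs and degenerate systems of PDEs with logarithmic nonlinearities. arXiv:1007.2388.
\bibitem{BKE} E. M. B. Bouhadjar, N. Khelfallah and M. Eddahbi. One-dimensional BSDEs with jumps and logarithmic growth. \emph{Axioms} 13 (2024).
\bibitem{C} F. Confortola. $L^p$ solution of backward stochastic differential equations driven by a marked point process. arXiv:1611.10157.
\bibitem{CF} F. Confortola and M. Fuhrman. Backward stochastic differential equations and optimal control of marked point processes. \emph{SIAM J. Control Optim.} 51 (2013), 3592--3623.
\bibitem{CFJ} F. Confortola, M. Fuhrman and J. Jacod. Backward stochastic differential equation driven by a marked point process: an elementary approach with an application to optimal control. \emph{Ann. Appl. Probab.} 26 (2016), 1743--1773.
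\bibitem{FHT} S. Fan, Y. Hu and S. Tang. Existence, uniqueness and comparison theorem on unbounded solutions of scalar super-linear BSDEs. \emph{Stochastic Process. Appl.} 157 (2023), 335--375.
\bibitem{GLX} Z. Gu, Y. Lin and K. Xu. Exponential growth BSDE driven by a marked point process. arXiv:2310.14728.
\bibitem{Y} V. I. Yudovich. Uniqueness theorem for the basic nonstationary problem in the dynamics of an ideal incompressible fluid. \emph{Math. Res. Lett.} 2 (1995), 27--38.
\end{thebibliography}

\end{document}
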